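# How Soon Can We Tell That Enough Is Enough? Minimax Stopping Delay for Greedy Self-Evolving Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Liu and Qi (2026) stop a self-evolving LLM loop by betting, item by item, against the hypothesis that proposals still gain at least $\varepsilon$ in expected validation accuracy. We determine how far their stopping and output rules can be improved. We use their model: a greedy gate, $n$ fixed validation items, stored incumbent outcomes, and conditionally independent binary candidate outcomes. We assume that the expected gain falls permanently from at least $\varepsilon$ to at most $\varepsilon/2$.

For fixed confidence, a constant initial error rate of at most one half, and $n$ above a constant, the minimax detection delay has order $n^{-1/3}\varepsilon^{-1}$ when $n\lesssim\varepsilon^{-1}$. It has order $\varepsilon^{-2/3}$, regardless of $n$, when $\varepsilon^{-1}\lesssim n\lesssim\varepsilon^{-4/3}$. The same rates govern locating the change after seeing the whole run. The lower bounds allow access to every per-item outcome, and a detector that reads only the scores attains them. Every betting rule of the form used by Yin et al. needs order $1/(n\varepsilon^2)$ rounds or more in the worst case. That classical rate is optimal, up to a logarithm, when $\varepsilon^{-4/3}\lesssim n\lesssim\varepsilon^{-2}$.

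## 1 Introduction

A self-evolving LLM system proposes an edit to a prompt or skill, scores it on a validation set, and keeps it if the score rises. Yin, Liu and Qi (2026) attach a monitor to this loop. The monitor raises an alarm once the expected gain of a proposal has dropped below $\varepsilon$, estimates when the drop occurred, and returns the artifact from just before it.

Their analysis gives a false-alarm guarantee, an approximate delay on an exact plateau, and a localization bound under a margin condition on the growth of the bets. It leaves two questions open.

> **(i) How soon after the drop can any monitor stop?**
>
> **(ii) How accurately can any monitor locate the drop?**

The theory of bounded data streams suggests $1/(n\varepsilon^2)$ rounds, since a mean shift of order $\varepsilon$ takes order $\varepsilon^{-2}$ observations to detect. The greedy gate changes this answer. It accepts every upward fluctuation, and accuracy cannot exceed one, so a loop cannot stay noisy for long.

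We make three contributions. First, we prove lower bounds for all monitors. When $n\varepsilon$ is small, they come from an exact construction that hides a mean shift in the skewness of Bernoulli sums at many scales. Second, we give a detector that matches these bounds up to absolute constants in the first two rows below, including the dependence on confidence and on initial accuracy. Third, we construct a loop on which the detector of Yin et al. is polynomially slower, however its bets are chosen.

For fixed confidence and a constant initial error rate of at most one half, the rates are as follows.

| Validation size | Minimax delay and localization error | Worst-case delay of product betting |
|---|---|---|
| $1\ll n\lesssim\varepsilon^{-1}$ | $\Theta(n^{-1/3}\varepsilon^{-1})$ | $\Omega(n^{-1}\varepsilon^{-2})$ |
| $\varepsilon^{-1}\lesssim n\lesssim\varepsilon^{-4/3}$ | $\Theta(\varepsilon^{-2/3})$ | $\Omega(n^{-1}\varepsilon^{-2})$ |
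| $\varepsilon^{-4/3}\lesssim n\lesssim\varepsilon^{-2}$ | $n^{-1}\varepsilon^{-2}$, up to a factor $\log n$ | $\Omega(n^{-1}\varepsilon^{-2})$ |

## 2 Related work

**Self-evolving LLM systems.** The model and the two tasks come from Yin et al. (2026). Wang and Woisetschläger (2026) detect settling from artifacts and accept/reject decisions. Hu and Tang (2026) study the selection bias of the greedy gate. These works do not give a minimax delay. Bounded accuracy limits the total accepted gain, a fact that Blum and Hardt (2015) used to count leaderboard updates. We use it to bound the total noise.

**Sequential change detection.** The detector of Yin et al. combines betting martingales (Waudby-Smith and Ramdas, 2024) with e-detectors (Shin et al., 2024). The closest optimality result is that of Ram and Ramdas (2026). For bounded streams that are i.i.d. before and after the change, they show that betting attains the optimal delay $\log\gamma/\mathrm{KL}_{\inf}$ as the run-length constraint $\gamma$ grows. For a mean gap of order $\varepsilon$ and $n$ observations per round, this has worst-case order $\log\gamma/(n\varepsilon^2)$ rounds. Their streams have no gate. Our detector is a CUSUM rule (Page, 1954) with a bounded score in the style of Huber (1964).

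**Unknown variances.** For $T$ independent symmetric observations with unknown scales $\sigma_t$, the median has error roughly $\sqrt T/\sum_t\sigma_t^{-1}$ (see Devroye et al., 2020). A budget on $\sum_t\sigma_t$ then suggests the exponent $2/3$. Our observations are adaptive and need not be symmetric, and the asymmetry changes the rate. Our lower bounds use Le Cam's method with mixtures. The skewness construction was suggested by the harmonic sums of convolution powers in Spitzer (1956).

## 3 Method

### 3.1 Problem Formulation

At round $t$, the incumbent $\theta_{t-1}$ has outcomes $b_t\in\{0,1\}^n$ and the candidate has outcomes $c_t\in\{0,1\}^n$. Let $\mathcal F_{t-1}$ contain the past, $b_t$ and the candidate. As in Yin et al., the entries of $c_t$ are independent given $\mathcal F_{t-1}$, with arbitrary $\mathcal F_{t-1}$-measurable success probabilities. We measure gains in items:

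$$
S_t=\sum_{i=1}^n(c_{t,i}-b_{t,i}),\qquad \mu_t=\mathbb E[S_t\mid\mathcal F_{t-1}],\qquad m=n\varepsilon .
$$

The gate sets $b_{t+1}=c_t$ if $S_t>0$, and $b_{t+1}=b_t$ otherwise. Thus incumbent outcomes are stored and never resampled. The initial artifact has at most $h$ errors.

The change point is $\nu=\inf\{t:\mu_t<m\}$. We require $\mu_t\le m/2$ for all $t\ge\nu$. This is the persistence assumption of Yin et al., with a gap added. A *loop* is any process satisfying these conditions.

Every accepted gain removes errors, so

$$
\sum_{t\ge1}S_t^+\le h,\qquad\text{and hence}\qquad m\,\mathbb E[\nu-1]\le\mathbb E\sum_{t<\nu}\mu_t\le h. \tag{1}
$$

In particular, $\nu$ is finite almost surely. The run-length guarantee of Yin et al. assumes that $\mu_t\ge m$ forever, which no loop satisfies. We therefore control the probability of an alarm before $\nu$.

A monitor knows $n,h,\varepsilon,\delta$, observes the vectors $b_t,c_t$, and may randomize. It does not observe the success probabilities. We define two integers.

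- $D_{\rm stop}$ is the least $D$ for which some stopping rule $T$ has $\Pr(\nu\le T<\nu+D)\ge1-\delta$ on every loop.
- $D_{\rm out}$ is the least $D$ for which some estimator $\hat\nu$, using the entire run, has $\Pr(|\hat\nu-\nu|<D)\ge1-\delta$ on every loop.

Taking $\hat\nu=T$ shows that $D_{\rm out}\le D_{\rm stop}$. Throughout, $L=\log(3/\delta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Proposed Method

#### 3.2.1 When to Stop: A CUSUM of Saturated Scores

For a small absolute constant $\kappa$, set

$$
\omega=\frac Lh,\qquad K=\left(\frac{(1+m)^2}{\omega}\right)^{1/3},\qquad \lambda=\frac{\kappa\omega K}{1+m},\qquad \psi(x)=K\tanh(x/K).
$$

The alarm is

$$
T=\inf\Big\{t:\ \max_{1\le s\le t}\ \lambda\sum_{j=s}^t\psi(m-S_j)\ge4L\Big\}. \tag{2}
$$

Saturation limits the influence of noisy rounds, but it introduces a bias when $S_t$ is skewed. The analysis charges both this bias and the remaining variance to the accepted gains in (1).

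#### 3.2.2 What to Output: Stepping Back by the Delay

Let $D$ be the delay bound proved below. Return $\theta_{\hat\nu-1}$, where $\hat\nu=\max(1,T-D+1)$. Whenever $\nu\le T<\nu+D$, this gives $\nu-D<\hat\nu\le\nu$. The output is then a pre-change artifact fewer than $D$ rounds from the target $\theta_{\nu-1}$.

### 3.3 Theoretical Analysis

All proofs are in Appendix A. Both results below assume

$$
0<\delta\le0.05,\qquad C_0L^2\le h\le n/2, \tag{3}
$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Minimax delay and localization).** *Assume (3) and $0<m\le h^{1/4}L^{1/2}$. Then*

$$
cD^*\le D_{\rm out}\le D_{\rm stop}\le CD^*,\qquad D^*=\frac{h^{2/3}L^{1/3}}{\min(m,\ m^{2/3})}.
$$

*The rule (2) attains the upper bound. The lower bound holds even if $\mu_t=0$ for all $t\ge\nu$.*

Here is the intuition for $m\ge1$. A mean-zero round with standard deviation $\sigma\ge1$ removes about $\sigma$ errors on average. Over $D$ rounds, the typical $\sigma$ is therefore at most about $h/D$. Detection takes about $\sigma^2L/m^2$ rounds, which gives $D^3\approx h^2L/m^2$.

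For $m<1$, skewness can displace the bulk of a Bernoulli sum from its mean by more than $m$. The theorem shows that this costs a further factor of order $m^{-1/3}$.

For larger $m$, the variance of a round is limited by $h$ before the budget (1) binds.

**Proposition 2 (The classical range).** *Assume (3) and $h^{1/4}L^{1/2}\le m\le\sqrt h/3$. Then*

$$
c\,\frac{hL}{m^2}\le D_{\rm out}\le D_{\rm stop}\le C\,\frac{h\log(h/\delta)}{m^2}.
$$

## 4 Consequences for Product Betting

Yin et al. form the wealths

$$
W_t^{(s)}=\prod_{j=s}^t\prod_{i=1}^n\big[1+\lambda_{s,j}(\varepsilon-c_{j,i}+b_{j,i})\big],\qquad \lambda_{s,j}\in[0,\tfrac12],
$$

or averages of such wealths. They stop when one reaches $1/\delta$.

**Proposition 3 (No choice of bets suffices).** *Let $1\le h\le n/2$ and $0<\varepsilon<1$. There is a loop with $\nu=1$ and $S_t=0$ for all $t$ on which every such alarm satisfies*

$$
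T\ge 2h\log(1/\delta)/m^2.
$$

*This holds even if the bets are chosen in hindsight.*

**The gap is polynomial.** For $h\asymp n\asymp1/\varepsilon$ and fixed $\delta$, product betting can need order $1/\varepsilon$ rounds, while the optimum has order $\varepsilon^{-2/3}$. The example also applies at the default settings of Yin et al. With $n=200$, $\varepsilon=0.01$, $\delta=0.05$ and initial accuracy 80%, their detector stays silent for 59 rounds although the score never moves. Their budget at this size is 40 rounds.

**More validation items need not help.** On an exact plateau, Yin et al. obtain a delay proportional to $1/n$. In the worst case, increasing $n$ from $\varepsilon^{-1}$ to $\varepsilon^{-4/3}$ at a constant error rate changes the optimal delay by at most a constant factor.

**Hindsight does not help either.** Their localization bound decreases with $n$, but it assumes that the expected log growth of a fixed bet changes sign at $\nu$, with a margin. Under a gap in the mean alone, Theorem 1 shows that locating $\nu$ from the whole run is as hard as detecting it online.

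## 5 Conclusion and Future Work

The greedy gate limits the total noise that a self-evolving loop can produce. In the range of Theorem 1, this limit determines the optimal delay and localization error up to constants.

We have not optimized those constants and do not claim that (2) is faster at $n=200$. We also leave open the logarithmic factor in Proposition 2. All results concern validation accuracy with stored incumbent outcomes. Resampling the incumbent breaks (1) and would need a separate analysis.

## Appendix A. Proofs

Sections A.1–A.4 prove the lower bound of Theorem 1, and Sections A.5–A.6 prove its upper bound. We write $h_t\le h$ for the number of errors of the round-$t$ incumbent. Under the hypotheses of Theorem 1,

$$
\gamma:=(1+m)L/h\le C_0^{-1}+C_0^{-3/4}, \tag{4}
$$

so we may take $\gamma$ to be smaller than any given absolute constant.

### A.1 From Two Score Laws to a Lower Bound

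For finite measures on $\mathbb Z$, let $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the following standard facts.

- $H$ is a metric, and $H^2(aP,aQ)=aH^2(P,Q)$ for $a\ge0$.
- $H^2(\sum_iP_i,\sum_iQ_i)\le\sum_iH^2(P_i,Q_i)$.
- Applying a common Markov kernel cannot increase $H^2$.
- For probability measures, $H^2$ is subadditive over products and is at most the $\chi^2$ divergence.

A *coin law* is the law of a sum of $k$ independent Bernoulli variables minus an integer $r$, where $0\le r\le k$. We call $k$ its size.

**Lemma 4.** *Assume (3). Let $Q_0$ be a finite mixture of coin laws with mean $0$, and let $Q_1$ be a finite mixture of coin laws with mean at least $m$. Suppose that all sizes are at most $h/2$, that $H^2(Q_0,Q_1)\le\eta\le1$, and that $\mathbb E_{Q_j}S^+\le w$ for $j=0,1$. Then*

$$
D_{\rm out}\ge c\min(L/\eta,\ h/w).
$$

*Proof.* Put $D=D_{\rm out}$ and $N=2D$. We construct loops $j=0,1$, both starting from the same vector with exactly $h$ errors.

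While $t\le N$ and $h_t\ge h/2$, loop $j$ draws a component of $Q_j$, with parameters $k,r$. Its candidate uses the $k$ coins on $k$ items, is surely correct on $n-h_t-r$ items, and is surely wrong on the remaining $h_t-k+r$ items. These counts are nonnegative. The roles are assigned by a uniformly random permutation. In all other rounds, the loop proposes the incumbent again, with $c_t=b_t$.

The component and permutation belong to $\mathcal F_{t-1}$, so the outcomes are conditionally independent as required. Given the observed past, an active round has $S_t\sim Q_j$. Given also $S_t$, the vector $c_t$ is uniform among vectors with $n-h_t+S_t$ ones.

Let $\mathcal E=\{\sum_{t\le N}S_t^+\le h/2\}$. Loop 0 has $\nu=1$, and loop 1 has $\nu=N+1$ on $\mathcal E$. On $\mathcal E$, the probability $\mathbb P_j$ of a transcript is $\prod_{t\le N}Q_j(S_t)$ times a factor that does not depend on $j$. We include any randomness of the monitor in this common factor.

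An estimator attaining $D_{\rm out}$ has $\mathbb P_0(\hat\nu>D)\le\delta$ and $\mathbb P_1(\mathcal E,\hat\nu\le D)\le\delta$. Split $\mathcal E$ according to whether $\hat\nu\le D$ and apply Cauchy–Schwarz to each part. This gives

$$
\rho^N\,\widetilde Q^{\otimes N}(\mathcal E)=\sum_{\mathcal E}\sqrt{\mathbb P_0\mathbb P_1}\le2\sqrt\delta,
$$

where $\rho=1-H^2(Q_0,Q_1)/2$ and $\widetilde Q=\sqrt{Q_0Q_1}/\rho$.

Since $\rho\ge1/2$, we have $\widetilde Q\le Q_0+Q_1$, so $\mathbb E_{\widetilde Q}S^+\le2w$. If $N\le h/(8w)$, Markov's inequality gives $\widetilde Q^{\otimes N}(\mathcal E)\ge1/2$. Using $\rho\ge e^{-\eta}$, we obtain

$$
N\eta\ge\tfrac12\log\frac1{16\delta}\ge cL.
$$

Thus $N\ge\min(h/(8w),\,cL/\eta)$. ∎

### A.2 The Lower Bound for $m\ge1/4$

For an integer $J$ with $2m^2\le J\le h/4$, take

$$
Q_0=\mathrm{Bin}(2J,\tfrac12)-J,\qquad Q_1=\mathrm{Bin}\big(2J,\tfrac12+\tfrac m{2J}\big)-J.
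$$

Then $H^2(Q_0,Q_1)\le2m^2/J\le1$, and $\mathbb E_{Q_j}S^+\le m+\sqrt{J/2}\le\sqrt{2J}$. Lemma 4 gives

$$
D_{\rm out}\ge c\min\big(LJ/m^2,\ h/\sqrt J\big). \tag{5}
$$

Choose $J=\lfloor\frac14(hm^2/L)^{2/3}\rfloor$. The hypothesis $m\le h^{1/4}L^{1/2}$ gives $J\le h/4$. By (4) and $m\ge1/4$, we also have $J\ge\max(1,2m^2)$. Both terms in (5) have order $h^{2/3}L^{1/3}m^{-2/3}$, which has order $D^*$ for $m\ge1/4$.

### A.3 Moving a Mean Shift to a Larger Scale

For small $m$ we need a harder pair of laws. We identify a finitely supported measure on $\mathbb Z$ with its generating function in $z$. Define

$$
A=\frac{(2+z)^3}{27z},\qquad B=\frac{(1+z)^2}{4z},\qquad y=z-1.
$$

Here $A$ is the law of $\mathrm{Bin}(3,\frac13)-1$, which is skewed, and $B$ is the law of $\mathrm{Bin}(2,\frac12)-1$. Every monomial $A^iB^l$ is a mean-zero coin law of size $3i+2l$.

For a formal polynomial in $A,B$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For $J\ge1$, put

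$$
\bar A_J=\frac1J\sum_{i<J}A^i,\qquad \bar B_J=\frac1J\sum_{l<J}B^l,\qquad G_J=B^J\bar A_J\bar B_J,
$$

with sums starting at zero. Thus $G_J$ is a mixture of mean-zero coin laws of size less than $7J$, and $G_1=B$.

Shifting $G_J$ up by one changes it by $yG_J$. The next lemma moves this perturbation from $J$ to $2J$ using mean-zero laws of bounded total weight.

**Lemma 5.** *For every $J\ge1$ there is a polynomial $R_J$ in $A,B$ such that*

$$
y(G_{2J}-G_J)=R_J,\qquad \|R_J\|\le100.
$$

*Each monomial $A^iB^l$ of $R_J$ has $l\ge J$ and $i+l\le6J$.*

*Proof.* Put $\alpha=A-1$, $\beta=B-1$ and $u=y^2/z$. Expanding gives $\beta=u/4$ and $\alpha=(9u+uy)/27$. Hence

$$
uy=27\alpha-36\beta,\qquad y^2=u+uy=27\alpha-32\beta.
$$

Substituting these into $y\beta=uy/4$ and $y\alpha=(9uy+uy^2)/27$ yields

$$
y\beta=\tfrac{27}4\alpha-9\beta,\qquad y\alpha=9\alpha+\varphi\beta, \tag{6}
$$

where $\varphi=-12+4\alpha-\frac{128}{27}\beta$ and $\|\varphi\|<30$.

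Since $J\alpha\bar A_J=A^J-1$ and $J\beta\bar B_J=B^J-1$, the polynomials

$$
P_A:=J\alpha G_J=B^J\bar B_J(A^J-1),\qquad P_B:=J\beta G_J=B^J\bar A_J(B^J-1)
$$

have norm at most 2. Also $G_{2J}=G_JB^J(1+A^J)(1+B^J)/4$. Therefore

$$
\begin{aligned}
G_{2J}-G_J&=G_J\Big[(A^J-1)\frac{B^J(1+B^J)}4+(B^J-1)\frac{2+B^J}2\Big]\\
&=P_A\,\frac{\bar A_JB^J(1+B^J)}4+P_B\,\frac{\bar B_J(2+B^J)}2 .
\end{aligned}
$$

Multiplying (6) by $JG_J$ expresses $yP_A$ and $yP_B$ in terms of $P_A$ and $P_B$. We may thus take

$$
R_J=(9P_A+\varphi P_B)\,\frac{\bar A_JB^J(1+B^J)}4+\Big(\frac{27}4P_A-9P_B\Big)\frac{\bar B_J(2+B^J)}2 .
$$

Its norm is at most $78\cdot\frac12+\frac{63}2\cdot\frac32<100$. It is divisible by $B^J$ and has degree at most $6J$. ∎

### A.4 The Lower Bound for $m<1/4$

**Lemma 6.** *Let $0<m\le1/4$ and let $J_1$ be a power of two. There are finite mixtures $Q_0,Q_1$ of coin laws of size at most $9J_1$, with every component of $Q_0$ having mean $0$ and every component of $Q_1$ having mean $m$, such that*

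$$
H^2(Q_0,Q_1)\le Cm/J_1,\qquad \mathbb E_{Q_j}S^+\le Cm\sqrt{J_1}.
$$

*Proof.* **Step 1: a starting pair.** Note that $1+my$ is the Bernoulli$(m)$ law.

If $m^2J_1\ge1$, let $J_0$ be the largest power of two at most $m^2J_1$, and set

$$
\Gamma_0=G_{J_0},\qquad \Gamma_1=(1+my)G_{J_0}.
$$

Otherwise let $J_0=1$, and set

$$
\Gamma_0=\big(1-\tfrac94m\big)+9mB,\qquad \Gamma_1=(1+my)+\tfrac{27}4mA.
$$

In both cases these are positive measures of mass at least one, and

$$
\Gamma_1-\Gamma_0=myG_{J_0},\qquad J_0\ge m^2J_1/2. \tag{7}
$$

In the second case, the identity follows from the first equation in (6).

**Step 2: moving the difference to scale $J_1$.** Write $R_J=R_J^+-R_J^-$ by separating positive and negative coefficients. Let $R^\pm$ be the sum of $R_J^\pm$ over the powers of two with $J_0\le J<J_1$. Lemma 5 gives $R^+-R^-=y(G_{J_1}-G_{J_0})$. Define

$$
F_0=\Gamma_0+mR^-+mG_{J_1},\qquad F=\Gamma_1+mR^++mG_{J_1}. \tag{8}
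$$

By (7), $F-F_0=myG_{J_1}$. Equivalently, $F=\Gamma_0+mR^-+mzG_{J_1}$. The two measures therefore have the same mass $M\ge1$, and

$$
H^2(F_0,F)\le mH^2(G_{J_1},zG_{J_1})\le mH^2(B^{J_1},zB^{J_1})\le m/J_1. \tag{9}
$$

To check the last inequality, put $k=2J_1+1$. Let $p$ and $q$ be the mass functions of $\mathrm{Bin}(k-1,\frac12)$ and $\mathrm{Bin}(k,\frac12)$. Then $p(x-1)+p(x)=2q(x)$ and $p(x-1)-p(x)=2q(x)(2x-k)/k$. Hence

$$
H^2(B^{J_1},zB^{J_1})\le\sum_x\frac{(p(x-1)-p(x))^2}{p(x-1)+p(x)}=\frac2k.
$$

**Step 3: giving every component mean $m$.** Use the representation of $F$ in (8). Its components containing the factor $1+my$ already have mean $m$. Every other component is a nonconstant monomial in $A,B$.

For such a monomial of size $k$, raise each coin's success probability by $m/k$. Its mean becomes $m$. Since its original coins have variance at least $2/9$, the change in squared Hellinger distance is at most $9m^2/(2k)$. Call the resulting measure $F_1$. It still has mass $M$.

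The monomials from $mR_J^+$ have total weight at most $100m$ and size at least $2J$. Those from $mG_{J_1}$ have total weight $m$ and size at least $2J_1$. The term $\frac{27}4mA$ occurs only when $J_0=1$. Summing a geometric series and using (7), we get

$$
H^2(F,F_1)\le Cm^3/J_0\le Cm/J_1.
$$

Together with (9), this proves the Hellinger bound for $Q_j=F_j/M$.

**Step 4: sizes and accepted gains.** Components from $R_J^\pm$ have size at most $18J\le9J_1$. All other components have size at most $7J_1$.

A coin law of size $k\ge1$ and mean at most $m$ has $\mathbb ES^+\le m+\sqrt k/2\le\sqrt k$. The terms from $mR^\pm$ and $mG_{J_1}$ thus contribute at most $Cm\sqrt{J_1}$.

In the first case of Step 1, the starting pair contributes at most $\sqrt{7J_0}\le m\sqrt{7J_1}$. In the second case, the constant law contributes zero, the Bernoulli law contributes $m$, and the other terms contribute at most $Cm$. Dividing by $M\ge1$ completes the proof. ∎

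Now take $J_1$ to be the largest power of two at most $(h/L)^{2/3}$. By (3), we have $9J_1\le h/2$ and $Cm/J_1\le1$. Lemmas 4 and 6 give

$$
D_{\rm out}\ge c\min\Big(\frac{LJ_1}m,\ \frac h{m\sqrt{J_1}}\Big)\ge c\,\frac{h^{2/3}L^{1/3}}m .
$$

This completes the lower bound of Theorem 1. ∎

### A.5 Charging One Round to Its Accepted Gain

Condition on $\mathcal F_{t-1}$ and drop the index $t$. Write $S=\mu+\xi$, where $\xi$ is a sum of independent centered Bernoulli variables with total variance $\sigma^2$. Define

$$
Y=\psi(S-m),\qquad U=\psi(\xi),\qquad I=\min(S^+,K).
$$

**Lemma 7.** *If $\kappa$ and $\gamma$ are at most sufficiently small absolute constants, then:*

*(a) if $\mu\ge m$, then $Y\ge U$ and $\mathbb E e^{\pm\lambda U-\omega I}\le1$;*

*(b) if $\mu\le m/2$, then $\mathbb E e^{\lambda Y-\omega I}\le e^{-c\lambda m}$.*

*Proof.* The parameters satisfy

$$
K=\frac{1+m}{\gamma^{1/3}},\quad \omega K=\gamma^{2/3},\quad \lambda K=\kappa\gamma^{1/3},\quad \frac{\lambda(1+m)}K=\kappa\omega,\quad \lambda^2K=\kappa^2\omega. \tag{10}
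$$

In particular, $K$ is large, $K\ge m$, $\omega K\le1/4$ and $\lambda K\le\kappa\le1$. Put $w=\mathbb EI$ and $V=\min(\sigma^2,K^2)/K$, and let $\zeta$ be standard normal. We first prove three estimates.

**The bias is small.** For every real $\Delta$,

$$
|\mathbb E\psi(\xi-\Delta)-\mathbb E\psi(\sigma\zeta-\Delta)|\le CV/K. \tag{11}
$$

The absolute third moments of the summands of $\xi$ total at most $\sigma^2$, and the same holds for Gaussians with matching variances. Since $|\psi'''|\le2/K^2$, replacing the summands one at a time bounds the left side by $C\sigma^2/K^2$. This proves (11) for $\sigma\le K$.

For $\sigma>K$, the Berry–Esseen theorem bounds the distance between the two distribution functions by $C/\sigma$. Since $\psi$ has total variation $2K$, the left side is at most $CK/\sigma\le C$.

**Variance forces a positive part.** We claim

$$
\mathbb E\min(\xi^+,2\sigma)\ge\sigma/8\quad(\sigma\ge1),\qquad \mathbb E\min(\xi^+,K)\ge V/16. \tag{12}
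$$

Hölder's inequality and $\mathbb E\xi^4\le3\sigma^4+\sigma^2$ give

$$
\mathbb E\xi^+=\tfrac12\mathbb E|\xi|\ge\frac{\sigma^2}{2\sqrt{3\sigma^2+1}}\ge\frac{\min(\sigma,\sigma^2)}4.
$$

Since $(x-a)^+\le x^2/(4a)$ for $a>0$, it follows that

$$
\mathbb E\min(\xi^+,a)\ge\frac{\min(\sigma,\sigma^2)}4-\frac{\sigma^2}{4a}.
$$

Taking $a=2\sigma$ proves the first claim. If $\sigma\le K/2$, taking $a=K$ gives at least $\sigma^2/(4K)$, which proves the second. If $\sigma>K/2$, the second follows from the first and

$$
\min(x,K)\ge\frac K{2\sigma}\min(x,2\sigma)\qquad(x\ge0). \tag{13}
$$

**An exponential bound.** If $|X|\le K$, then $e^x\le1+x+x^2$ for $x\le1$ and $\mathbb EI^2\le Kw$ give

$$
\log\mathbb Ee^{\lambda X-\omega I}\le\lambda\mathbb EX+2\lambda^2\mathbb EX^2-\omega w/2. \tag{14}
$$

**Proof of (a).** Monotonicity of $\psi$ gives $Y\ge U$. Since $\mu\ge0$, (12) gives $V\le16w$. As $\psi$ is odd, (11) then yields $|\mathbb EU|\le Cw/K$. Also $\mathbb EU^2\le KV\le16Kw$. By (10), the right side of (14) for $X=\pm U$ is at most $\omega w(C\kappa+C\kappa^2-\frac12)\le0$.

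**Proof of (b).** Put $\Delta=m-\mu\ge m/2$, so that $Y=\psi(\xi-\Delta)$ and $S\ge\xi-\Delta$. Let $\Delta_K=\min(\Delta,K)$, and define

$$
d=\begin{cases}\Delta_K&\text{if }\sigma\le16\max(K,\Delta),\\0&\text{otherwise.}\end{cases}
$$

In the second case, (12) gives $\mathbb E\min(S^+,2\sigma)\ge\sigma/8-\Delta\ge\sigma/16$. By (13), $w\ge K/32$. Thus in both cases

$$
\Delta_K\le d+32w,\qquad d\ge m/2-16mw/K. \tag{15}
$$

Moreover, $\min(\xi^+,K)\le I+\Delta_K$. Hence (12) and (15) give

$$
V\le C(w+d),\qquad \mathbb EY^2\le KV+K\Delta_K\le CK(w+d). \tag{16}
$$

Next we show that $\mathbb E\psi(\sigma\zeta-\Delta)\le-cd$. This is clear if $d=0$. Otherwise put $a=\max(K,\sigma)\le16\max(K,\Delta)$. For $0\le s\le a$,

$$
\mathbb E\psi'(\sigma\zeta-s)\ge\operatorname{sech}^2(2)\Pr(|\sigma\zeta-s|\le2K)\ge cK/a.
$$

Indeed, if $\sigma\le K$, the event contains $\{|\zeta|\le1\}$. If $\sigma>K$, it contains the event that $\zeta$ lies in an interval of length $2K/\sigma$ inside $[-1,2]$. Integrating over $s$ gives

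$$
\mathbb E\psi(\sigma\zeta-\Delta)\le-cK\min(1,\Delta/a)\le-c\Delta_K/16.
$$

Combining this with (11) and (16), and using that $K$ is large, we obtain $\mathbb EY\le-cd+Cw/K$. Now (14), (16) and $\lambda K\le\kappa$ give, for small $\kappa$,

$$
\log\mathbb Ee^{\lambda Y-\omega I}\le-c\lambda d+w\Big(\frac{C\lambda}K+C\lambda^2K-\frac\omega2\Big).
$$

By (15) and (10), this is at most $-c\lambda m/2+\omega w(C\kappa+C\kappa^2-\frac12)$. The last term is nonpositive for small $\kappa$. ∎

### A.6 False Alarms and Delay

We use Ville's inequality: a nonnegative supermartingale starting at one reaches $e^L$ with probability at most $e^{-L}=\delta/3$. By (1), $\omega\sum_tI_t\le L$ on every path. Also $\{j<\nu\}\in\mathcal F_{j-1}$.

By Lemma 7(a), both processes

$$
\exp\sum_{j\le t,\ j<\nu}(\pm\lambda U_j-\omega I_j)
$$

are supermartingales. With probability at least $1-2\delta/3$, it follows that $|\lambda\sum_{j\le t}U_j|<2L$ for all $t<\nu$. Every window $[s,t]$ before $\nu$ then satisfies

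$$
\lambda\sum_{j=s}^t\psi(m-S_j)=-\lambda\sum_{j=s}^tY_j\le-\lambda\sum_{j=s}^tU_j<4L.
$$

Thus $T\ge\nu$.

By Lemma 7(b), $\exp\sum_{\nu\le j\le t}(\lambda Y_j-\omega I_j+c\lambda m)$ is also a supermartingale. With probability at least $1-\delta/3$, for every $D\ge1$,

$$
\lambda\sum_{j=\nu}^{\nu+D-1}\psi(m-S_j)\ge c\lambda mD-2L.
$$

Hence $T<\nu+D$ for $D=\lceil6L/(c\lambda m)\rceil$. Finally,

$$
\frac L{\lambda m}=\frac{h^{2/3}L^{1/3}(1+m)^{1/3}}{\kappa m}\le CD^*,
$$

and $D^*\ge\sqrt h$ in the stated range, so rounding is harmless. This completes the proof of Theorem 1. ∎

### A.7 The Classical Range

*Proof of Proposition 2.* For the lower bound, use (5) with $J=\lfloor h/4\rfloor\ge2m^2$. Since $m^2\ge L\sqrt h$, the minimum in (5) is at least $chL/m^2$.

For the upper bound, the candidate's error count $h_t-S_t$ is conditionally a sum of independent Bernoulli variables. So, for every real $x$,

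$$
\log\mathbb E[e^{x(h_t-S_t)}\mid\mathcal F_{t-1}]\le(e^x-1)(h_t-\mu_t).
$$

Put $a=m/(4h)\le1$ and $X_t=a(3m/4-S_t)$. Taking $x=a$ and $x=-a$, respectively, gives

$$
\begin{aligned}
\log\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]&\le a^2h-am/4=0&&(t<\nu),\\
\log\mathbb E[e^{-X_t}\mid\mathcal F_{t-1}]&\le a^2h/2-am/4=-m^2/(32h)&&(t\ge\nu).
\end{aligned}
$$

Stop when some window sum of the $X_t$ reaches $\tau=\log(2h/(m\delta))$. Applying Ville's inequality at each starting round and using (1), the probability of stopping before $\nu$ is at most $e^{-\tau}\sum_s\Pr(s<\nu)\le\delta/2$.

By Markov's inequality, the window of length $D$ starting at $\nu$ has sum below $\tau$ with probability at most $e^{\tau-Dm^2/(32h)}$. This is at most $\delta/2$ for $D=\lceil32h(\tau+L)/m^2\rceil$. Since $1\le m\le\sqrt h/3$, this $D$ is at most $Ch\log(h/\delta)/m^2$. ∎

### A.8 A Loop That Delays Every Product Bet

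*Proof of Proposition 3.* Start with exactly $h$ errors. In every round, the candidate corrects all $h$ errors and breaks $h$ correct items. Then $S_t=\mu_t=0$, the gate rejects, and $\nu=1$.

For a bet $a\in[0,\frac12]$, the numbers $x_i=a(\varepsilon-c_{t,i}+b_{t,i})$ lie in $(-1,1]$. They satisfy $\sum_ix_i=am$ and $\sum_ix_i^2\ge2ha^2$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$,

$$
\sum_i\log(1+x_i)\le am-\frac{ha^2}2\le\frac{m^2}{2h}.
$$

Every wealth at time $t$, and every average of wealths, is therefore at most $\exp(tm^2/(2h))$. Reaching $1/\delta$ requires $t\ge2h\log(1/\delta)/m^2$. ∎
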